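# A sharp asymptotic law for the information that Hebbian synaptic ensembles store about broad log-normal patterns

Claude

*Autonomous unpublished manuscript*

## Summary

Fan and Mysore (2024) asked how much information a chosen set of Hebbian synapses holds about one of $N$ stored log-normal patterns, and answered with a moment-matching approximation. Here we determine this information to leading order as $N\to\infty$. We assume exact weights, independent neurons, and independent, identically distributed patterns whose log-variance $\sigma^2$ is of order $\ln N$. The ensemble may be any graph whose subgraphs have at most $N^{1-c}$ synapses per neuron, for a fixed $c>0$. Apart from a vanishing fraction of exceptions, each synapse then contributes

$$\frac1N\max\left\{\frac12,\ \frac{\sigma}{\sqrt{\ln N}},\ \frac{\sigma}{\sqrt{2\ln (N/d)}}\right\}$$

nats to the total, where $d$ is the smaller of the degrees of its two neurons. The three terms describe distributed coding, "grandmother" synapses and synergistic coding. In this regime there is no leading-order redundancy, and synergy begins at about $\max\{\sqrt N,Ne^{-2\sigma^2}\}$ synapses per neuron. Among all ensembles of a given size below $N^{2-c}$, a fully connected cell assembly is asymptotically the most informative.

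## 1 Introduction

A Hebbian synapse adds up contributions from every pattern that its network has learned. Fan and Mysore (2024) proposed to measure what survives of one pattern by the mutual information between that pattern and an ensemble of weights. They took the patterns to be log-normal, as firing rates often are (Buzsáki and Mizuseki, 2014), and replaced the law of the weights by a log-normal law with matching moments. Evaluating the resulting formula on up to twenty synapses, they found distributed coding and synergy. They asked whether synergy persists in large ensembles, whether some size maximizes it, and which wiring motifs store the most.

The closest rigorous results concern either one weight or light-tailed patterns. One weight is a partition function of the random energy model (Derrida, 1981). Its fluctuations change from Gaussian to stable when $\sigma^2$ is of order $\ln N$ (Bovier et al., 2002; Ben Arous et al., 2005). For a fixed summand distribution, entropic limit theorems are known in both cases (Barron, 1986; Bobkov et al., 2013).

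For many weights, Bubeck and Ganguly (2018) showed when a Gram matrix built from log-concave entries is close to Gaussian. Brennan et al. (2021) treated subsets of the entries for Gaussian patterns. Formulas for the total information in noisy Gram matrices are known for bounded patterns whose number is fixed or slowly growing (Guionnet et al., 2022; Barbier et al., 2024). None of these results covers a large ensemble of dependent, heavy-tailed weights.

The difficulty is one of precision. For $n$ synapses, the information is a difference of order $n/N$ between two entropies of order $n\ln N$. Moreover, the weights are quadratic in the patterns, and the graph need have neither symmetry nor a locally tree-like structure.

In this study we compute the difference under the two assumptions stated in Section 2. The proof shows that multiplying the number of patterns by a constant has the same effect on the entropy as rescaling each weight by a suitable factor. The resulting law shows when moment matching fails, when synergy appears, and which ensembles are best.

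## 2 Analytical framework: Information in exact Hebbian weights

We use the model of Fan and Mysore (2024) with independent neurons. The activities and weights are

$$x_i^k=e^{\sigma g_i^k},\qquad w_{ij}=\sum_{k=1}^N x_i^kx_j^k,$$

where the $g_i^k$ are independent standard normal variables. Giving each neuron its own log-mean would only rescale the weights.

An *ensemble* is the edge set $E$ of a finite simple graph on the neurons. We write $n=|E|$, $\mathbf w=(w_e)_{e\in E}$ and $L=\ln N$. Fix $0<\varepsilon\le 1/4$ and assume:

* **(A1)** $\varepsilon L\le\sigma^2\le L/\varepsilon$.
* **(A2)** Every set of $m$ neurons spans at most $mN^{1-2\varepsilon}$ synapses of $E$.

The number of neurons is unrestricted. Assumption (A2) holds for every ensemble with $n\le N^{2-4\varepsilon}$. All limits are taken as $N\to\infty$ and are uniform under (A1) and (A2). Proofs are in Methods.

### 2.1 Information in a single synapse

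**Proposition 1.** *Under (A1),*

$$MI(w_{ij};\mathbf x^1)=\frac{1+o(1)}{N}\max\left\{\frac12,\frac{\sigma}{\sqrt{\ln N}}\right\}.$$

This is the information-theoretic counterpart of the known Gaussian-to-stable transition. It is the baseline against which we measure synergy.

### 2.2 Entropy of an ensemble

Let $d_i$ be the degree of neuron $i$ in $E$, capped at $N^{1-\varepsilon}$. For $e=ij$, put $d_e=\min(d_i,d_j)$. By (A2), the cap affects $d_e$ for only $o(n)$ synapses.

Roughly $Ne^{-(a^2+b^2)/2}$ patterns have $(g_i^k,g_j^k)$ near $(a,b)$. They make $w_{ij}$ fluctuate by about $e^{f(a,b)}$, where

$$f(a,b)=\sigma(a+b)+\frac L2-\frac{a^2+b^2}{4}.$$

On the disc $a^2+b^2\le 2L$, this function peaks at $a=b=u_0$, where $u_0=\min\{2\sigma,\sqrt L\}$.

A neuron with $d$ synapses, however, effectively exposes its $d$ largest activities to anyone who reads the weights. These lie above the level $\sqrt{2\ln(N/d)}$, and once exposed they cease to act as noise. This motivates the definitions

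$$\Lambda(u)=\max_{v:\,u^2+v^2\le 2L}f(u,v),\qquad u_e=\min\left\{u_0,\sqrt{2\ln(N/d_e)}\right\},\qquad \tau_e=e^{\Lambda(u_e)}.$$

**Proposition 2.** *Under (A1) and (A2), for large $N$ the vector $\mathbf w$ has a density, and*

$$h(\mathbf w)=\sum_{e\in E}\ln\tau_e+O(n\ln\ln N).$$

### 2.3 Information in an ensemble

The following is the main result.

**Proposition 3.** *Under (A1) and (A2),*

$$MI(\mathbf w;\mathbf x^1)=\frac{1+o(1)}{N}\sum_{e\in E}\kappa_e,\qquad \kappa_e=\frac{\sigma}{u_e}=\max\left\{\frac12,\ \frac{\sigma}{\sqrt{\ln N}},\ \frac{\sigma}{\sqrt{2\ln (N/d_e)}}\right\}.$$

Differentiating $\ln\tau_e$ with respect to $\ln N$ gives $\kappa_e$. The error in Proposition 2 is too large to justify that differentiation, and most of the proof is devoted to closing this gap.

## 3 Results

### 3.1 Dependence on the variability of the patterns

Let $\sigma^2=\beta\ln N$ with $\beta>0$ fixed. Proposition 1 gives

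$$N\cdot MI(w_{ij};\mathbf x^1)\to\max\{1/2,\sqrt\beta\}.$$

For comparison, put $z=(e^{2\sigma^2}-1)/N$. Up to a term independent of $N$, the moment-matching entropy of Fan and Mysore is

$$\ln N-\tfrac12\ln(1+z)+\tfrac12\ln\ln(1+z).$$

It predicts the limit $1/2$ for $\beta<1/2$ and $3/2$ for $\beta>1/2$. The approximation is therefore correct for one synapse when $\beta\le1/4$. It misplaces the transition, and its plateau at large $\beta$ is absent from the true information.

### 3.2 Dependence on the number of connections per neuron

Put $d_*=Ne^{-u_0^2/2}=\max\{\sqrt N,Ne^{-2\sigma^2}\}$.

**Corollary 1.** *Under (A1) and (A2),*

$$\frac{MI(\mathbf w;\mathbf x^1)}{\sum_e MI(w_e;\mathbf x^1)}=\frac1n\sum_e\max\left\{1,\sqrt{\frac{\ln(N/d_*)}{\ln(N/d_e)}}\right\}+o(1).$$

*Moreover, however $E$ is partitioned, its information is at least $1-o(1)$ times the sum of the informations of the parts.*

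Small ensembles are thus additive to leading order. Synergy becomes a leading-order effect when a positive fraction of the synapses join two neurons whose degrees exceed $d_*$ by a power of $N$.

### 3.3 The most informative ensembles

**Corollary 2.** *Assume (A1), and let $n=\binom m2\le N^{2-4\varepsilon}$. Over all ensembles of $n$ synapses,*

$$\max_E MI(\mathbf w;\mathbf x^1)=(1+o(1))\,\frac nN\max\left\{\frac12,\ \frac{\sigma}{\sqrt{\ln N}},\ \frac{\sigma}{\sqrt{\ln(N^2/n)}}\right\}.$$

*The complete graph on $m$ neurons attains this value asymptotically.*

For example, take $\sigma^2=\ln N$ and $m\approx N^{7/8}$. The fully connected assembly then holds asymptotically twice as much information as a star or a matching with the same number of synapses.

## 4 Discussion

### 4.1 Distributed coding and grandmother synapses

Fan and Mysore contrast distributed coding with a scheme in which synapses specialize in particular patterns. Both occur under the same Hebbian rule. At the resolution that determines its entropy, an isolated weight is a constant plus the contributions of $Ne^{-u_0^2}N^{o(1)}$ patterns (see the proof of Lemma 7). This number is $N^{1-4\beta+o(1)}$ for $\beta<1/4$ and $N^{o(1)}$ for $\beta\ge1/4$. Sufficiently broad activity thus produces specialization without competition between synapses.

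### 4.2 Synergy, size and motifs

Within (A1) and (A2), the information is always of order $n/N$. The best attainable information per synapse is asymptotically nondecreasing throughout the range of Corollary 2, so that range contains no intermediate size at which synergy peaks.

To leading order, wiring matters only through the numbers $d_e$. Triangles and other small motifs have no separate effect. This also makes precise the warning of Fan and Mysore about pruning: deleting synapses can lower the value of those that remain, by lowering the degrees of their neurons.

### 4.3 Scope of the assumptions

Assumption (A2) is close to a natural boundary. If $m$ neurons span more than $mN$ synapses, their weights outnumber their activities and have no joint density.

We do not treat correlated neurons, pattern-dependent distributions, noisy weights, or fixed $\sigma$. Our error bounds decay only as small powers of $1/\ln N$, so we make no numerical claim for the loads $N\le50$ examined by Fan and Mysore.

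## 5 Methods

### 5.1 Notation and standard tools

Constants $c,C>0$ depend only on $\varepsilon$ and may change from line to line. We consider loads $M,M'\in[N/2,2N]$ and write $\mathbf w^M$ for the weights built from $M$ patterns. The quantities $\sigma,u_e,\tau_e$ keep their values at load $N$. Note that $\sigma$ and $u_e$ are of order $\sqrt L$, and that each fixed moment of $x_i^k$ or $1/x_i^k$ is at most $N^C$.

*Row* $i$ is the vector $(g_i^k)_k$, and a *slot* is a pair $(i,k)$. The standard normal density and distribution function are $\phi$ and $\Phi$.

We use three published facts.

* **(F1)** If $X$ has independent coordinates with densities at most $K$, its orthogonal projection $\Pi X$ onto any $q$-dimensional subspace has density at most $(CK)^q$ (Rudelson and Vershynin, 2015). Hence $\mathbb E|\Pi X-z|^{-2}\le CK^2/q$ for every $z$ when $q\ge3$.
* **(F2)** Suppose that $X$ has finite variance and $\mathbb E\,\partial_e\varphi(X)=\mathbb E[\varphi(X)S_e]$ for every coordinate $e$ and test function $\varphi$, with $S_e\in L^2$. Then $X$ has a density and finite entropy. For an independent standard Gaussian $Z$, we have $h(X+\sqrt tZ)\le h(X)+\frac t2\sum_e\mathbb ES_e^2$. This follows from de Bruijn's identity (Stam, 1959; Barron, 1986).
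* **(F3)** The total variation distance between $\mathrm{Bin}(M,\theta)$ and $\mathrm{Poisson}(M\theta)$ is at most $\theta$ (Barbour and Hall, 1984).

For $0\le u\le u_0$, the maximizer defining $\Lambda(u)$ is $v(u)=\min\{2\sigma,\sqrt{2L-u^2}\}$. It lies in $[u_0,2u_0-u]$. Since $\Lambda'(u)=\sigma(1-u/v(u))$,

$$\tfrac12(u_0-u)\le\Lambda'(u)\le C(u_0-u).\tag{1}$$

Let $\mathbb D=\{a^2+b^2\le2L+20\ln L\}$. For $(a,b)\in\mathbb D$ and $u>0$,

$$f(a,b)\le\Lambda(\min\{u,u_0\})+C\ln L\qquad\text{if }\min(a,b)\le u,\tag{2}$$

$$f(a,b)\le\Lambda(u_0)-\tfrac14|(a,b)-(u_0,u_0)|^2+C\ln L,\tag{3}$$

$$f(a,b)\le\Lambda(u)-\tfrac14(u_0-u)^2\qquad\text{if }\max(a,b)\le u\le u_0.\tag{4}$$

For (2) and (3), shrink the point radially into the disc $a^2+b^2\le 2L$, at a cost of $O(\ln L)$. Then (2) follows by replacing negative coordinates with zero and using (1), and (3) follows from strong concavity. For (4), use

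$$f(a,b)\le f(u,u)\le f(u,u_0)-\tfrac14(u_0-u)^2.$$

### 5.2 Proof of Proposition 2

**Lemma 1 (partial sums).** *Select terms of $w_{ij}^M$ by a rule, possibly randomized, applied independently and identically to each pattern. Suppose that selected terms with $(g_i^k,g_j^k)\in\mathbb D$ satisfy $f(g_i^k,g_j^k)\le\ln\tau$. Then their sum is within $L^6\tau$ of a constant with probability at least $1-CL^{-10}$.*

**Proof.** Some pattern falls outside $\mathbb D$ with probability at most $2L^{-10}$. The sum of the selected terms inside $\mathbb D$ has variance at most $C\,\mathrm{area}(\mathbb D)\,\tau^2\le CL\tau^2$. Apply Chebyshev's inequality. ∎

Call a neuron a *hub* if its degree exceeds $N^{1-\varepsilon}$. Let $E_0$ be the set of synapses joining two hubs, and let $E_1=E\setminus E_0$. There are at most $2n/N^{1-\varepsilon}$ hubs, so (A2) gives $|E_0|\le2nN^{-\varepsilon}$.

**Lemma 2 (smoothness).** *For $e\in E_1$, the vector $\mathbf w^M$ satisfies the identity in (F2) for coordinate $e$, with $\mathbb ES_e^2\le L^C/\tau_e^2$. The identity also holds conditionally on the rows of the hubs.*

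**Proof.** Let $e=ij$, where $i$ has the smaller degree. Then $i$ is not a hub. Write

$$x_i^k=A_ke^{\zeta_k},\qquad x_j^k=B_ke^{\zeta_k'},$$

with independent factors. Here $\zeta_k,\zeta'_k$ are standard normal, and $\ln A_k,\ln B_k$ are centered normal with variance $\sigma_1^2=\sigma^2-1$.

Condition on $A$ and on all rows except $i$. The weights at $i$ are $\langle Q_l,e^\zeta\rangle$, where $Q_l=(A_kx_l^k)_k$ and $l$ ranges over the neighbors of $i$. Let $\Delta$ be the distance from $Q_j$ to the span of the other $Q_l$. There is a vector $\gamma$ of length $1/\Delta$, orthogonal to that span, with $\langle Q_j,\gamma\rangle=1$.

Moving $e^\zeta$ along $\gamma$ changes only $w_e$. Integration by parts therefore gives the identity, with

$$S_e=\sum_k\gamma_k(1+\zeta_k)e^{-\zeta_k},\qquad\mathbb ES_e^2=C\,\mathbb E\Delta^{-2}.$$

To bound $\Delta$, condition instead on $A$, $B$ and all rows except $i,j$. For a set $K$ of patterns, let $P$ project $\mathbb R^K$ onto the orthogonal complement of the vectors $(x_l^k)_{k\in K}$, where $l\neq j$ is a neighbor of $i$. Then

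$$\Delta\ge\Big(\min_{k\in K}A_k\Big)\,\big|P(x_j^k)_{k\in K}\big|.$$

Call $k\in K$ *good* if $P_{kk}\ge1/2$. At most $2d_e$ indices are not good. If $T$ is a set of at least nine good indices, the trace shows that $P$ restricted to $\mathbb R^T$ has at least $|T|/3$ singular values of size at least $1/2$. The density of $x_j^k$ is at most $1/B_k$, so (F1) gives

$$\mathbb E[\Delta^{-2}\mid\cdots]\le\frac{C}{|T|\,\min_KA_k^2\,\min_TB_k^2}.\tag{5}$$

Take $K=\{k:\ln A_k\ge\sigma_1(u_e-C\ln L/\sqrt L)\}$, with $C$ so large that

$$\mathbb E|K|\ge L^5Ne^{-u_e^2/2}\ge L^5d_e.$$

Put $v=v(u_e)$, and let $T$ consist of the good indices with $\ln B_k\ge\sigma_1v$. By Chernoff's bound, with probability at least $1-e^{-L^2}$,

$$|T|\ge L^3Ne^{-(u_e^2+v^2)/2}\ge L^3.$$

On this event, (5) is at most $L^Ce^{-2f(u_e,v)}=L^C/\tau_e^2$. Off it, take $K$ to be all patterns and $T$ to be any nine good indices. The resulting bound has second moment at most $N^C$, so by Cauchy–Schwarz its contribution is smaller than every power of $1/N$. ∎

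Fix resolutions $\delta_e=\tau_eL^{-C_0}$ such that $\delta_e^2\,\mathbb ES_e^2\le L^{-2}$. For a random vector $X$ indexed by synapses, and an independent $U$ uniform on the unit cube, define

$$\mathcal H(X)=h(X/\delta+U)=I(X;X/\delta+U)=H(\lfloor X/\delta+U\rfloor\mid U).$$

Operations are coordinatewise. This is the entropy of a dithered quantizer (Zamir and Feder, 1992), and conditional versions are defined in the same way. It is nonnegative, subadditive over coordinates and invariant under translation. It does not decrease when coordinates are appended or an independent vector is added.

Call a vector $r$ *negligible* if, for every $e$,

$$\mathbb E|r_e|\le N^C,\qquad\mathbb E\min\{1,|r_e|/\delta_e\}\le CL^{-2}.$$

By Lemma 1, a sum of terms with $f\le\ln\tau_e-L^{0.1}$ on $\mathbb D$ is negligible after subtracting a constant. We call such terms negligible too.

To *round* an activity is to move $g_i^k$ to the nearest multiple of $N^{-C}$. We take $C$ so large that the effect on any sum of terms is negligible.

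**Lemma 3 (continuity).** *Adding a negligible vector changes $\mathcal H$, conditional or not, by $O(1/L)$ per coordinate. Conditioning on a discrete variable $Z$, or adding a function of $Z$, changes it by at most $H(Z)$.*

**Proof.** An integer variable with mean absolute value $m$ has entropy at most $C+\ln(1+m)$. In the first statement, the quantized coordinates differ by integers of mean absolute value at most $N^C$ that are nonzero with probability $O(L^{-2})$. Each difference thus has entropy $O(1/L)$.

The second statement follows from $0\le\mathcal H(X)-\mathcal H(X\mid Z)\le H(Z)$ and translation invariance. ∎

**Lemma 4 (discretization).** *Let $E'\subset E_1$ and $1/C\le\lambda_e\le C$. Then:*

*(a) $\mathcal H(\lambda\mathbf w^M_{E'})=h(\mathbf w^M_{E'})+\sum_{e\in E'}\ln(\lambda_e/\delta_e)+o(n)$;*

*(b) $h(\mathbf w^M)=h(\mathbf w^M_{E_1})+o(n)$;*

*(c) $\mathcal H(\mathbf w^M_{E'})\le C|E'|\ln L+o(n)$.*

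**Proof.** We omit the superscript $M$.

(a) Let $X=\lambda\mathbf w_{E'}/\delta$, and let $Z$ be standard Gaussian. Since $I(U;U+\sqrt LZ)\le n/(24L)$, (F2) gives

$$h(X)\le h(X+U)\le h(X+\sqrt LZ)+\frac n{24L}\le h(X)+\frac{Cn}{L}.$$

By Lemma 2, this also holds conditionally on $\mathbf w_{E_0}$.

(b) The upper bound follows from $h(w_e)\le CL$ and $L|E_0|=o(n)$. For the lower bound, let $\hat g$ be the array of rounded activities. Up to a negligible vector, $\mathbf w_{E_1}$ is a function of $\hat g$. Both versions of (a), together with Lemma 3, give

$$h(\mathbf w_{E_1}\mid\mathbf w_{E_0})\ge h(\mathbf w_{E_1})-I(\hat g;\mathbf w_{E_0})-o(n).$$

It therefore suffices to show that $h(\mathbf w_{E_0}\mid\hat g)\ge-CL|E_0|$.

By (A2), the hubs can be ordered so that each has $q\le2N^{1-2\varepsilon}<M$ earlier neighbors. Condition on $\hat g$, on the earlier rows, and on all but the first $q$ activities of the current hub. Its $q$ weights are then an affine image of $q$ independent variables, each of average conditional entropy at least $-CL$.

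The matrix of this map has independent log-normal entries, whose densities are at most $N^C$. The component of each row along a unit vector orthogonal to the preceding rows thus has density at most $N^C$. Hence $\mathbb E\ln|\det|\ge-CqL$. Summing over the hubs proves the claim.

(c) Put

$$t_i^+=\sqrt{2\ln(NL^5/d_i)}.$$

Let $Z^+$ list the positions and rounded values of all $g_i^k>t_i^+$. Row $i$ contributes at most $2d_iL^{-5}$ entries on average, so $H(Z^+)=O(nL^{-4})$.

Terms of $w_e$ with both factors listed are functions of $Z^+$, up to rounding. By (1) and (2), all other terms have $f\le\ln\tau_e+C\ln L$ on $\mathbb D$. By Lemma 1, their quantized sum has entropy $O(\ln L)$. Lemma 3 and subadditivity finish the proof. ∎

Proposition 2 follows by taking $E'=E_1$ and $M=N$, since $\sum_{e\in E_0}|\ln\tau_e|=o(n)$. ∎

### 5.3 Exchanging patterns for activity

The next lemma is the central step. In a sparse linear model, increasing the number of patterns is equivalent to making each pattern less sparse.

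Consider at most $n$ coordinates, each attached to at most two neurons. A *design* is a random family of vectors $a=(a_i)$ with $\mathbb E|a_{i,e}|\le N^C$, where $a_i$ vanishes on coordinates not attached to $i$. The vectors in a design may be dependent.

Let $\nu_i$ be measures on $(0,N^C]$ of mass at most $N^{-c}$. Let $y_i^k$ be independent variables with positive part $\nu_i$ and remaining mass at zero. For independent copies $a^k$ of the design, independent also of $y$, set

$$F(M,\nu)=\mathcal H\Big(\sum_{k\le M}\sum_iy_i^ka_i^k\ \Big|\ a^1,\dots,a^M\Big).$$

**Lemma 5 (exchange).** *If two such families satisfy $M\nu_i\le M'\nu_i'$ for every $i$, then*

$$\Big(1-\frac{C\ln L}{L}\Big)F(M,\nu)\le F(M',\nu')+\frac{Cn}{L}.$$

**Proof.** Put $\theta=L^{-4}$ and $\theta'=\theta M/M'$. Let $\bar\nu_i$ be the probability law with positive part $\nu_i/\theta$ and remaining mass at zero. Generate $y$ by *marking* each slot with probability $\theta$, drawing marked values from $\bar\nu_i$, and setting the others to zero.

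Let $G(M,\theta)$ be the value of $\mathcal H$ given both designs and marks. Define $G(M',\theta')$ likewise, with the same $\bar\nu_i$. Whatever the marks, each coordinate has entropy at most $CL$.

*Step 1: Revealing the marks costs little.* Consider one slot. Let $m$ be its mark, $\xi=\mathbf 1\{y\ne0\}$ and $p=\mathbb P(\xi=1)$. We claim that every Markov chain $m-\xi-V$ satisfies

$$I(m;V)\le\frac{C\ln L}{L}\,I(\xi;V).\tag{6}$$

To see this, let $q$ be the posterior probability of $\xi=1$, and compare the divergences of $m$ and $\xi$ from their priors.

* If $q\le\sqrt p$, the first is at most $2(q-p)^2/\theta$, and the second is at least $(q-p)^2/(2\sqrt p)$.
* If $q>\sqrt p$, the first is at most $q\ln(1/\theta)$ by convexity, and the second is at least $q(\frac12\ln(1/p)-1)$.

Since $p\le N^{-c}$, this proves (6).

The inequality tensorizes, as in Ahlswede and Gács (1976). Let $Y$ be the normalized sum plus $U$, enumerate the slots by $s$, and condition on the designs. Then

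$$I(m;Y)\le\sum_sI(m_s;Y,\xi_{<s})\le\frac{C\ln L}{L}\sum_sI(\xi_s;Y,\xi_{<s})=\frac{C\ln L}{L}I(\xi;Y).$$

Here $I(m;Y)=F(M,\nu)-G(M,\theta)$ and $I(\xi;Y)\le F(M,\nu)$. Hence

$$(1-C\ln L/L)\,F(M,\nu)\le G(M,\theta).$$

*Step 2: Sharing a design matters little.* To *split* a pattern is to give each of its marked slots an independent design. Let $G^*(M,\theta)$ be the entropy when every pattern is split. We show that $|G-G^*|\le Cn/L$.

Retain each neuron independently with probability $\pi$, and observe only coordinates whose neurons are all retained. This changes either entropy by at most $CnL(1-\pi)$. Now split the patterns one at a time.

Fix one pattern, and regard all the others as background. Let $\Gamma(\pi)$ be the sum over $i$ of the expected entropy gained by adding one marked slot at $i$ to this background, given that $i$ is retained. Each gain is a mutual information, so $\Gamma$ is nondecreasing.

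Let $S$ be the marked set of the fixed pattern. Given $S$, the designs and the retained set, its gain is $I(y_S;Y)$. By independence of the $y_i$,

$$\sum_{i\in S}I(y_i;Y)\le I(y_S;Y)\le\sum_{i\in S}I(y_i;Y\mid y_{S\setminus i}).$$

In the $i$th term on the left, discard all coordinates attached to $S\setminus\{i\}$. This removes the rest of the pattern, and lowers the retention probability of the other neurons to $\pi(1-\theta)$. Whether or not the pattern is split, its expected gain therefore lies in

$$\big[\theta\pi\,\Gamma(\pi(1-\theta)),\ \theta\pi\,\Gamma(\pi)\big].\tag{7}$$

Average over $\pi=(1-\theta)^j$ for $1\le j\le J=\lceil L^2\rceil$. By telescoping, splitting this pattern changes the averaged entropy by at most $\theta\Gamma(1-\theta)/J$.

By (7) at $\pi=1$, the quantity $\theta\Gamma(1-\theta)$ is at most the gain from a pattern of either kind, split or unsplit. One kind occurs at least $(M-1)/2$ times in the background. Successive patterns of that kind have nonincreasing gains, by data processing, and their gains total at most $CnL$. Hence $\theta\Gamma(1-\theta)\le CnL/M$.

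Summing over the patterns gives

$$|G-G^*|\le CnL\,(1/J+J\theta)\le Cn/L.$$

The same argument applies to $(M',\theta')$.

*Step 3: Comparing the loads.* A split model depends only on the number of marked slots at each neuron. Since $M\theta=M'\theta'$, (F3) couples these numbers in the two models so that they differ at each neuron with probability $O(\theta)$. Discarding the coordinates attached to such neurons gives

$$|G^*(M,\theta)-G^*(M',\theta')|\le C\theta nL.$$

Finally, $\theta'\nu_i/\theta\le\nu_i'$. The law of a slot in the second model is therefore a mixture that contains $\bar\nu_i$ with weight $\theta'$. Condition on the mixture labels and on the values in all other slots. This gives $G(M',\theta')\le F(M',\nu')$, and the lemma follows. ∎

### 5.4 Proof of Proposition 3

We first sort the neurons by degree. Cut the real line into *bands* of length $\sqrt L$. Averaging over the position of the cuts, we can arrange that at most $4nL^{-1/4}$ synapses touch a neuron whose $\ln d_i$ is within $L^{1/4}$ of a cut.

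Remove those synapses from $E_1$, keeping the original values of $d_i$. By Lemma 4(c), this changes $\mathcal H$ by $o(n)$.

Let $\ell_*$ be the first cut above $\ln d_*+L^{0.9}$. Call a neuron *rich* if $\ln d_i>\ell_*$, and *poor* otherwise. Since $d_*\le N^{1-2\varepsilon}$, all hubs are rich. Divide the remaining synapses into $R$, those with two rich endpoints, and $P$, the others.

Both of the following lemmas hold for either order of $M$ and $M'$.

**Lemma 6 (rich synapses).**

$$\mathcal H(\mathbf w_R^{M'})-\mathcal H(\mathbf w_R^M)\ge\ln\frac{M'}M\sum_{e\in R}\kappa_e-o(n).$$

**Proof.** We reduce the quadratic model to the linear model of Lemma 5. For a rich neuron $i$ with $\ln d_i$ in the band $(\ell,\ell+\sqrt L)$, put

$$\overline u_i=\sqrt{2(L-\ell)},\qquad\underline u_i=\sqrt{2(L-\ell-\sqrt L)}.$$

Then $\overline u_i-\underline u_i=O(1)$. For $e=ij\in R$ with $d_i\le d_j$,

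$$\underline u_i+cL^{-1/4}\le u_e\le\overline u_i\le u_0-L^{0.4}.$$

Two kinds of terms of $w_e$ are therefore negligible:

1. Terms with $\min(g_i^k,g_j^k)\le\underline u_i+O(L^{-1/2})$. By (1) and (2), they have $f\le\ln\tau_e-cL^{0.15}$.
2. Terms with $\max(g_i^k,g_j^k)\le\overline u_i$. By (1) and (4), they have $f\le\ln\tau_e+C\sqrt L-L^{0.8}/4$.

Let $s_i=O(L^{-1/2})$ be shifts that are constant on each band. Let $b_i^k$ be the rounded value of $x_i^k$ if $g_i^k>\overline u_i$, and zero otherwise.

Construct a standard normal array $\tilde g$, independent of $b$, that agrees with $g$ wherever both are at most $\overline u_i$. To do so, draw for each slot one normal variable conditioned to be at most $\overline u_i$. Then, independently for $g$ and for $\tilde g$, replace it by a draw from the upper tail with probability $1-\Phi(\overline u_i)$.

Define

$$y_i^k=e^{\sigma\tilde g_i^k}\,\mathbf 1\{\underline u_i<\tilde g_i^k+s_i\le\overline u_i\},\qquad z_e=\sum_{k\le M}\big(y_i^kb_j^k+\chi_e\,y_j^kb_i^k\big),$$

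where $\chi_e=1$ if $i$ and $j$ share a band, and $\chi_e=0$ otherwise.

Call a slot *exceptional* if $\max(g_i^k,\tilde g_i^k)>\overline u_i-|s_i|$. Row $i$ has at most $Cd_ie^{-L^{1/4}}$ exceptional slots on average. The record $Z$ of these slots, with their rounded values of $x$, $y$ and $b$, thus has entropy $o(n)$. It determines $b$.

Compare the contributions of one pattern to $w_e$ and to $z_e$.

* If both slots are exceptional, $Z$ determines both contributions up to rounding.
* Otherwise, the contributions either agree up to rounding, or the contribution to $z_e$ is zero and the term of $w_e$ is of kind 1 or 2. Here we use $\overline u_j\le\underline u_i$ when $\chi_e=0$.

Put $\lambda_e=e^{\sigma s_i}$. Lemmas 3 and 4(a) now give

$$\mathcal H(\mathbf w_R^M)+\sum_{e\in R}\ln\lambda_e=\mathcal H(\lambda z\mid b)+o(n)=F(M,\nu^s)+o(n).\tag{8}$$

The design consists of the coefficients $b$ appearing in $z$, and its law depends on neither $s$ nor $M$. The measure $\nu_i^s$ is the image, under $t\mapsto e^{\sigma t}$, of $\phi(t-s_i)\,dt$ on $(\underline u_i,\overline u_i]$. Its mass is at most $N^{-\varepsilon/2}$, and

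$$\frac{d\nu_i^s}{d\nu_i^0}=(1+o(1))\,e^{s_i\overline u_i}.$$

We can therefore choose $s_i=(\ln(M'/M)-o(1))/\overline u_i$ so that $M\nu_i^s\le M'\nu_i^0$. By (8) and Lemma 4(c), $F(M,\nu^s)=O(n\ln L)$. Lemma 5 then gives

$$F(M,\nu^s)\le F(M',\nu^0)+o(n).$$

Apply (8) to both sides, and use $\sigma/\overline u_i=\kappa_e+o(1)$. ∎

**Lemma 7 (the other synapses).** *The quantity $D_M=\mathcal H(\mathbf w^M_{R\cup P})-\mathcal H(\mathbf w^M_R)$ satisfies*

$$D_{M'}-D_M\ge\ln\frac{M'}M\sum_{e\in P}\kappa_e-o(n).$$

**Proof.** We bound $D_M$ above and below by entropies of compound Poisson variables. For $e\in P$ we have $u_0-u_e\le CL^{0.4}$. Hence $\kappa_e=\sigma/u_0+o(1)$ and, by (1),

$$\ln\tau_e\ge\Lambda(u_0)-CL^{0.8}.$$

Fix $s=O(L^{-1/2})$ and $\lambda=e^{\sigma s}$. By (3), the terms of $w_e$ outside the window

$$W=\{(a,b):|a+b+s-2u_0|\le L^{0.45},\ |a-b|\le2L^{0.45}\}$$

are negligible. Inside $W$, both $\phi(a)$ and $\phi(b)$ equal $e^{-u_0^2/2}N^{o(1)}\le N^{-c}$.

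Recall $t_i^+$ from Lemma 4. For poor $i$, put

$$t_i^-=\sqrt{2\ln(NL^{-C_1}/d_i)},$$

with $C_1$ to be chosen. For $e=ij\in P$, let $\Omega_e^\pm$ be the part of $W$ in which at least one poor endpoint has its coordinate at most its threshold $t^\pm$.

Let $V_e^\pm$ be $\lambda$ times the sum of the terms in $\Omega_e^\pm$. Let $\mu^\pm_{e,s}$ be the sub-probability density of $g_i^1+g_j^1+s$ on the event $(g_i^1,g_j^1)\in\Omega_e^\pm$. For a Poisson process $\Pi$ of intensity $\mu$, define

$$\mathcal P_e(\mu)=\mathcal H\Big(\sum_{t\in\Pi}e^{\sigma t}\Big),$$

at resolution $\delta_e$. This is nondecreasing in $\mu$, because raising the intensity adds an independent summand.

*Step 1: Poisson approximation.* Let $T_i$ be all of row $i$ if $i$ is rich. If $i$ is poor, let $T_i$ list the positions and values of its entries above $t_i^-$. We claim that

$$\mathcal H(V_e^+)=\mathcal P_e(M\mu^+_{e,s})+o(1),\qquad\mathcal H(V_e^-\mid T_i,T_j)=\mathcal P_e(M\mu^-_{e,s})+o(1).\tag{9}$$

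We prove the second identity; the first is the same argument without conditioning. Write $\mu=\mu^-_{e,s}$.

Given $T_i,T_j$, the patterns are independent. Pattern $k$ contributes at most one point $t=g_i^k+g_j^k+s$, with a sub-probability density $\rho_k$ of mass $p_k$. A point requires an unrevealed coordinate to fall in the window, so $\rho_k\le N^{-c}$ and $p_k\le N^{-c}$.

The random functions $\rho_k$ are independent with mean $\mu$. Put $Q=Ne^{-u_0^2}\ge1$. Since $M\int\mu\le QN^{o(1)}$ and $\mathrm{Var}\sum_k\rho_k(t)\le N^{-c}M\mu(t)$,

$$\mathbb E\sum_kp_k^2+\mathbb E\Big\|\sum_k\rho_k-M\mu\Big\|_1\le QN^{-c}.$$

Couple each pattern to a Poisson process of intensity $\rho_k$, so that the number of unmatched points has second moment $O(p_k^2)$. Then thin and augment their union to obtain intensity $M\mu$. The resulting process is independent of $T_i,T_j$.

Each point contributes at most $e^{2\sigma u_0}N^{o(1)}$, whereas $\tau_e^2=Qe^{4\sigma u_0}N^{o(1)}$. The difference of the two sums thus has expected conditional variance at most $N^{-c}\tau_e^2$. Its conditional mean does not affect the conditional entropy, so Lemma 3 gives (9).

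*Step 2: Upper bound.* Terms with both coordinates above their thresholds $t^+$ are functions of $Z^+$, up to rounding. If $j$ is rich, then

$$t_j^+\le\overline u_j-cL^{-1/4},\qquad\overline u_j\le\min\{u_e,u_0-L^{0.4}\}.$$

So terms with $g_j^k\le t_j^+$ are negligible, by (1) and (2). What remains of $\lambda w_e$ is $V_e^+$. Subadditivity, Lemma 3, Lemma 4(a) and (9) give

$$D_M+|P|\sigma s\le\sum_{e\in P}\mathcal P_e(M\mu^+_{e,s})+o(n).\tag{10}$$

*Step 3: Lower bound.* Let $Y$ be the dithered quantization of $(\mathbf w_R^M,\lambda\mathbf w_P^M)$. Fix $e=ij\in P$, and let $\mathcal G$ consist of:

* all rows other than $i,j$;
* all coordinates of $U$ and $Y$ other than $e$;
* the data $T_i,T_j$.

We show that

$$\mathcal H(\lambda w_e\mid\mathcal G)=\mathcal H(V_e^-\mid T_i,T_j)+o(1).\tag{11}$$

Let $i$ be a poor endpoint. Throughout the construction, condition on the first item above and on $U$ outside $e$. The other coordinates of $Y$ at $i$ form a variable $Z_i$ of average entropy at most $CLd_i$, which does not involve row $j$.

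We use the sequential coupling of Marton (1996). Let $P_k$ be the law of $g_i^k$ given $(Z_i,T_i,g_i^{<k})$, and let $Q_k$ be its law given $T_i$ alone. Successively draw $\bar g_i^k\sim Q_k$, maximally coupled to $g_i^k$. The new row has the same entries above $t_i^-$. Given $T_i$, it has the prior conditional law and is independent of $Z_i$. Also,

$$\sum_k\mathbb E\,\mathrm{KL}(P_k\|Q_k)\le CLd_i.$$

For any $\psi\ge0$, Cauchy–Schwarz and $\int(\sqrt{dP_k}-\sqrt{dQ_k})^2\le\mathrm{KL}(P_k\|Q_k)$ give

$$\sum_k\mathbb E\big[(\psi(g_i^k)+\psi(\bar g_i^k))\mathbf 1\{g_i^k\ne\bar g_i^k\}\big]=\sum_k\mathbb E\!\int\!\psi\,|dP_k-dQ_k|\le C\Big(Ld_iM\!\int\!\psi^2\phi\Big)^{1/2}.\tag{12}$$

Let $\omega(a,b)=\lambda e^{\sigma(a+b)}\mathbf 1_{W\cap\mathbb D}(a,b)$. Up to a constant and a negligible error, $\lambda w_e=\sum_k\omega(g_i^k,g_j^k)$. Apply (12) to

$$\psi(a)=\mathbf 1\{a\le t_i^-\}\int\omega(a,b)^2\phi(b)\,db.$$

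By (2), $M\phi(a)\psi(a)\le L^C\tau_e^2$, with $C$ independent of $C_1$. On the support of $\psi$, we have $M\phi(a)\ge cd_iL^{C_1}$. Thus (12) is at most $L^{C-C_1/2}\tau_e^2$. Choose $C_1$ so that this is at most $L^{-4}\delta_e^2$.

Now consider the change

$$\sum_k\big[\omega(g_i^k,g_j^k)-\omega(\bar g_i^k,g_j^k)\big].$$

Row $j$ is independent of $(g_i,\bar g_i)$. Given these two rows, the expected conditional variance of the change is therefore at most $2L^{-4}\delta_e^2$.

Its conditional mean is a difference of two sums with the same law as $\sum_km(g_i^k)$, where $m(a)=\int\omega(a,b)\phi(b)\,db$. The coordinate $b$ lies in the window with probability at most $N^{-c}$. By Cauchy–Schwarz, each sum thus has variance at most

$$N^{-c}M\,\mathbb E\omega^2\le N^{-c+o(1)}\tau_e^2.$$

The change is therefore negligible.

If $j$ is poor, replace row $j$ in the same way. The two constructions are independent given the other rows and $U$ outside $e$. After the replacements, the law of the two rows given $\mathcal G$ is their prior law given $T_i,T_j$. Terms in $W\setminus\Omega_e^-$ are determined by $T_i,T_j$, and dropping the restriction to $\mathbb D$ is negligible. This proves (11).

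The chain rule gives

$$H(Y\mid U)\ge H(Y_R\mid U)+\sum_{e\in P}H(Y_e\mid Y_{-e},U).$$

With (9), (11) and Lemma 4(a), we obtain

$$D_M+|P|\sigma s\ge\sum_{e\in P}\mathcal P_e(M\mu^-_{e,s})-o(n).\tag{13}$$

*Step 4: Comparing intensities.* All the densities $\mu^\pm_{e,s}$ are supported on $|t-2u_0|\le L^{0.45}$. Without the restriction on $|a-b|$, they would equal

$$\frac{e^{-(t-s)^2/4}}{\sqrt{4\pi}}\min\Big\{1,\ \sum_{i\in e,\ i\text{ poor}}\Phi\Big(\sqrt2\,\big(t_i^\pm-\tfrac{t-s}2\big)\Big)\Big\}.$$

Since $t_i^\pm\ge u_0-CL^{0.4}$, the minimum is at least $e^{-L^{0.9}/3}$. The restriction on $|a-b|$ lowers it by at most $2e^{-L^{0.9}}$, a vanishing relative error.

At these arguments, $\ln\Phi$ has derivative $O(L^{0.45})$. Both $s$ and $t_i^+-t_i^-$ are $O(\ln L/\sqrt L)$. Hence, uniformly in $e$ and $t$,

$$\mu^+_{e,s}(t)=(1+o(1))\,e^{su_0}\mu^-_{e,0}(t).$$

Choose $s=(\ln(M'/M)-o(1))/u_0$ so that $M\mu^+_{e,s}\le M'\mu^-_{e,0}$ for every $e$. Combine (10) at $(M,s)$, monotonicity of $\mathcal P_e$, and (13) at $(M',0)$. This gives $D_M+|P|\sigma s\le D_{M'}+o(n)$, as required. ∎

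**Proof of Proposition 3.** Write $h_M=h(\mathbf w^M)$. Add Lemmas 6 and 7, apply the result again with $M$ and $M'$ exchanged, and use Lemma 4. Since the $\kappa_e$ are bounded and only $o(n)$ synapses were removed,

$$h_{M'}-h_M=\ln\frac{M'}M\sum_{e\in E}\kappa_e+o(n).\tag{14}$$

As Fan and Mysore observe, conditioning on one pattern translates the sum of the others, so $MI(\mathbf w^M;\mathbf x^1)=h_M-h_{M-1}$. This is nonincreasing in $M$, by data processing. For $m=\lceil\eta N\rceil$ with fixed $0<\eta<1/4$, we therefore have

$$\frac{h_{N+m}-h_N}{m}\le MI(\mathbf w;\mathbf x^1)\le\frac{h_N-h_{N-m}}{m}.$$

Insert (14), let $N\to\infty$, and then let $\eta\to0$. Since $\sum_e\kappa_e\ge n/2$, the proposition follows. ∎

### 5.5 Proofs of Proposition 1 and the corollaries

**Proof of Proposition 1.** Apply Proposition 3 to a single synapse, for which $d_e=1$. ∎

**Proof of Corollary 1.** Dividing Proposition 3 by $n$ times Proposition 1 gives $n^{-1}\sum_eu_0/u_e+o(1)$, which is the stated ratio. Each part of a partition also satisfies (A2), and passing to a part cannot increase any $\kappa_e$. Uniformity in Proposition 3 gives the second statement. ∎

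**Proof of Corollary 2.** Any $q$ neurons span at most $\min\{q^2/2,n\}\le q\sqrt n$ synapses, so every ensemble of size $n$ satisfies (A2).

At most $2\sqrt n/L$ neurons have degree above $L\sqrt n$, and they span at most $2n/L^2=o(n)$ synapses. Every other synapse has

$$2\ln(N/d_e)\ge\ln(N^2/n)-2\ln L.$$

Proposition 3 gives the upper bound. In the complete graph, $d_e=m-1$ and $2\ln(N/d_e)=\ln(N^2/n)+O(1)$, so the bound is attained. ∎

## References

Ahlswede, R. and Gács, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 4, 925–939.

Barbier, J., Ko, J., and Rahman, A. A. (2024). A multiscale cavity method for sublinear-rank symmetric matrix factorization. arXiv:2403.07189.

Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society*, 95, 473–480.

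Barron, A. R. (1986). Entropy and the central limit theorem. *Annals of Probability*, 14, 336–342.

Ben Arous, G., Bogachev, L. V., and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. *Probability Theory and Related Fields*, 132, 579–612.

Bobkov, S. G., Chistyakov, G. P., and Götze, F. (2013). Convergence to stable laws in relative entropy. *Journal of Theoretical Probability*, 26, 803–818.

Bovier, A., Kurkova, I., and Löwe, M. (2002). Fluctuations of the free energy in the REM and the $p$-spin SK models. *Annals of Probability*, 30, 605–651.

Brennan, M., Bresler, G., and Huang, B. (2021). De Finetti-style results for Wishart matrices: Combinatorial structure and phase transitions. arXiv:2103.14011.

Bubeck, S. and Ganguly, S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. *International Mathematics Research Notices*, 2018, 588–606.

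Buzsáki, G. and Mizuseki, K. (2014). The log-dynamic brain: How skewed distributions affect network operations. *Nature Reviews Neuroscience*, 15, 264–278.

Derrida, B. (1981). Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24, 2613–2626.

Fan, X. and Mysore, S. P. (2024). Quantifying information stored in synaptic connections rather than in firing activities of neural networks. arXiv:2411.17692.

Guionnet, A., Ko, J., Krzakala, F., and Zdeborová, L. (2022). Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918.

Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration. *Annals of Probability*, 24, 857–866.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices*, 2015, 9594–9617.

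Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2, 101–112.

Zamir, R. and Feder, M. (1992). On universal quantization by randomized uniform/lattice quantizers. *IEEE Transactions on Information Theory*, 38, 428–436.
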